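\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem*{Remark}{Remark}
\newtheorem*{SRL}{Square Root Law}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Covert Communication over AWGN Channels in the Infinite Horizon Regime: An Integral Test and Two Laws of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a single covert scheme that runs forever over an additive white Gaussian noise (AWGN) channel. The total variation distance (TVD) of the adversary's entire observation from noise must be at most $\delta$. With an unlimited secret key and error probability $\epsilon$, where $\epsilon,\delta>0$ and $\epsilon+\delta<1$, a nondecreasing throughput of $B(n)$ nats can be sustained from some time on if and only if $\sum_n(B(n)/n)^2<\infty$. Thus neither $\sqrt n$ nor $\sqrt{n/\ln n}$ can be sustained. The least TVD for a scaled profile of deadlines is found exactly as the first deadline tends to infinity. At secret times the square root law can be exceeded. If $\rho$ is the ratio of the adversary's noise power to the receiver's, the throughput can reach $\rho\sqrt{n\ln\ln n}-g(n)\sqrt n$ infinitely often for any $g(n)\to\infty$, while for bounded $g$ this has probability at most $\delta$. Finally, a finite key can sustain an unbounded throughput if and only if $\rho>1$. For $\rho=1$, vanishing error probability at each time, and a regular sustainable $B$ within a polylogarithmic factor of $\sqrt n$, the necessary and sufficient key length is $2\sqrt{B\ln\ln B}$, in the sense that the infimum of the upper limit of the ratio is one.
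\end{abstract}
\begin{IEEEkeywords}
Covert communication, infinite horizon, total variation distance, secret key, law of the iterated logarithm.
\end{IEEEkeywords}

\section{Introduction}
Communication is covert if an adversary cannot tell whether it is taking place. Its basic limit was found for AWGN channels in \cite{BGT} and developed for other channels in \cite{Che,Bloch,WWZ}.
\begin{SRL}
For a prescribed blocklength $n$, the number of nats that can be sent with small error probability and small TVD at the adversary is of order $\sqrt n$.
\end{SRL}

Yu, Wei and Luo \cite{YWL} examined this law for Gaussian codebooks with equal noise at the receiver and the adversary. They set the signal to noise ratio to $n^{-\tau}$ and asked what happens to the TVD as $n$ grows. It tends to $0$ for $\tau>1/2$, tends to $1$ for $\tau<1/2$, and levels off at $\tau=1/2$. They observed that at $\tau=1/2$ the blocklength can therefore be raised without violating the covert constraint.

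In this observation, as in the law itself, every $n$ has its own code and its own covertness budget. A transmitter that stays in service indefinitely has one budget, and it cannot lower the power of symbols already sent. We ask how much such a transmitter can deliver by time $n$, and how much key it must consume.

The block problem is by now well understood. The first order constant under TVD is given in \cite{WB}. For binary-input discrete channels the second order term was bounded in \cite{TB} and determined in \cite{ZZL}. The effect of a fixed average error probability is studied in \cite{BLB}. Sufficient key lengths for AWGN channels, of order $n^{1/4}$ in a boundary case, appear in \cite{YYWZ}, which leaves necessary key lengths open. Secret transmission times \cite{BGT2,WAB} and sequential adversaries \cite{HWTP} have been considered for a single transmission. For independent Gaussian symbols with bounded powers, Kakutani's theorem \cite{Kak} shows that an adversary who listens forever detects with certainty unless the powers are square summable. It does not apply to dependent inputs, and secret bursts will be seen to behave quite differently. We know of no earlier characterization of throughput or key length over an infinite horizon.

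The contributions are the following. The first three allow an unlimited key, and all converses allow randomized encoders with no peak power constraint.
\begin{itemize}
\item If error probability and TVD are allowed positive values with sum below one, a nondecreasing throughput $B(n)$ can be sustained exactly when $\sum(B(n)/n)^2<\infty$ (Theorem \ref{test}).
\item When the first deadline tends to infinity, the least TVD of a scaled throughput profile is an explicit function of its least concave majorant (Theorem \ref{exact}). Serving every deadline in $[N,RN]$ costs the factor $(1+\frac14\ln R)^{-1/2}$ in throughput.
\item The peak throughput obeys a law of the iterated logarithm, with a sharp constant and a sharp correction (Theorem \ref{peak}).
\item No key is needed if the adversary is noisier than the receiver. Otherwise no finite key sustains an unbounded throughput. In the equal noise model of \cite{YWL}, with vanishing error probability at each time, the key length obeys a second law of the iterated logarithm with constant $2$ (Theorems \ref{keyach} and \ref{keyconv}). This law is proved for regular sustainable $B$ within a polylogarithmic factor of $\sqrt n$, and for every regular sustainable $B$ if the encoder reads the message at most a constant factor ahead.
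\end{itemize}

Section II gives the model. Sections III, IV and V treat the sustained throughput, the peak throughput and the key. Section VI gives numerical values, and Section VII concludes. The two longest proofs are in the appendices.

\section{The Channel Model and the Coding Scheme}
Alice sends real symbols $X_1,X_2,\dots$. Bob and the adversary Willie have noise powers $\sigma_b^2$ and $\sigma_w^2$. We put $\rho=\sigma_w^2/\sigma_b^2$ and normalize $\sigma_w^2=1$, so that they observe
\[
Y_i=X_i+\rho^{-1/2}G_i',\qquad Z_i=X_i+G_i,
\]
respectively. Here all $G_i,G_i'$ are independent $\cN(0,1)$. Information is measured in nats, and $\Phi$ is the standard normal distribution function.

The message $W$ is an infinite sequence of independent fair bits. Alice and Bob share a key $S$, independent of $W$ and unrestricted until Section V. A \emph{scheme} has two parts.
\begin{itemize}
\item Alice generates the sequence $X$ from $W$, $S$ and private randomness. There is no feedback. Her energy up to time $n$ is $E_n=\sum_{i\le n}X_i^2$.
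\item At each time $n$, Bob guesses $W$ from $Y^n$, $S$ and private randomness. The \emph{throughput} $T_n$ is $\ln2$ times the length of the longest correct prefix of this guess.
\end{itemize}
A \emph{demand} is a nondecreasing function $B:\mathbb N\to[0,\infty)$. It is met at time $n$ if $T_n\ge B(n)$.

Willie knows the scheme. Let $\PP_0$ and $\PP_1$ be the laws of the infinite sequence $Z$ when Alice is silent and active. Covertness is measured by
\[
V=V_T(\PP_1,\PP_0)=\sup_{\mathcal A}|\PP_1(\mathcal A)-\PP_0(\mathcal A)|.
\]
This is the increasing limit of the TVDs of $Z^n$. Every test, sequential or not, has false alarm and missed detection probabilities with sum at least $1-V$. We write $\PP$ for the joint law of all variables when Alice is active, and $\EE_0$ for expectation under $\PP_0$.

As in \cite{YWL}, our basic code is a \emph{secret Gaussian codebook}. On a block of times $I$, the key supplies independent codewords with independent $\cN(0,\theta_i)$ entries, $i\in I$. Different blocks use independent codebooks. The transmitted symbols are then independent, and $\theta_i$ is the signal to noise ratio at Willie.

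\section{Asymptotics of the Sustained Throughput}
Subsections A and B relate energy to throughput and to TVD. Subsections C and D contain the main results of this section.

\subsection{Preliminary Results on the Throughput}
Consider a secret Gaussian codebook with $e^m$ words. Shannon's random coding bound \cite{Sha} states that its error probability is at most $\PP(\imath\le m+u)+e^{-u}$ for every $u>0$, where $\imath$ is the information density. Here $\imath$ has mean $\mu=\frac12\sum_{I}\ln(1+\rho\theta_i)$ and variance $\sum_I\rho\theta_i/(1+\rho\theta_i)$. For $m<\mu$, the choice $u=(\mu-m)/2$ and Chebyshev's inequality give
\begin{equation}\label{shannon}
\PP(\text{error})\le\frac{4\rho\sum_I\theta_i+4}{(\mu-m)^2}.
\end{equation}

\begin{Lemma}\label{coding}
Let $\eta>0$, let $0\le\rho\theta_i\le\eta$ for all $i$, and put $f(n)=\frac\rho2\sum_{i\le n}\theta_i$. If $f(N)>0$, there is a scheme with independent $X_i\sim\cN(0,\theta_i)$ such that
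\[
\PP\big(T_n\ge(1+\eta)^{-3}f(n)\text{ for all }n\ge N\big)\ge1-C_\eta/f(N),
\]
where $C_\eta$ depends only on $\eta$.
\end{Lemma}
\begin{proof}
We may assume that $f(N)$ is large in terms of $\eta$. Let $n_{-1}=0$ and $n_0=N$. For $j\ge1$ let $n_j$ be the first $n$ with $f(n)\ge(1+\eta)f(n_{j-1})$. If there is none, Alice sends dummy Gaussian symbols after time $n_{j-1}$.

Put $\Delta_j=f(n_j)-f(n_{j-1})$, so that $\Delta_j\ge\eta(1+\eta)^{j-1}f(N)$. In the block $(n_{j-1},n_j]$ Alice sends the next $\lceil\Delta_j/((1+\eta)^2\ln2)\rceil$ bits. Since $\mu\ge\Delta_j/(1+\eta)$, the bound (\ref{shannon}) is $O_\eta(1/\Delta_j)$. These bounds sum to $O_\eta(1/f(N))$. If no block is in error and $n_j$ is the last endpoint not exceeding $n$, then $T_n\ge(1+\eta)^{-2}f(n_j)\ge(1+\eta)^{-3}f(n)$.
\end{proof}

\begin{Lemma}\label{energy}
For every scheme and $m>\Delta>0$,
\[
\PP\big(T_n\ge m,\ \rho E_n/2\le m-\Delta\big)\le e^{-\Delta/2}+e^{-\Delta^2/(16m)}.
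\]
\end{Lemma}
\begin{proof}
Let $\jmath=\rho\langle X^n,Y^n\rangle-\rho E_n/2$ be the log-likelihood ratio of $Y^n$ given $X$ against pure noise. If $Y^n$ were pure noise, Bob's guess would be independent of $W$, and $\{T_n\ge m\}$ would have probability at most $e^{-m}$. Changing measure gives $\PP(T_n\ge m,\ \jmath\le m-\Delta/2)\le e^{-\Delta/2}$. Given $X$, we have $\jmath\sim\cN(\rho E_n/2,\rho E_n)$. If $\rho E_n/2\le m-\Delta$, it exceeds $m-\Delta/2$ with probability at most $e^{-\Delta^2/(16m)}$.
\end{proof}

\subsection{TVD and the Power Level}
\begin{Lemma}\label{tvd}
For independent $X_i\sim\cN(0,\theta_i)$ we have $V^2\le\frac18\sum_i\theta_i^2$. Along a sequence of such inputs with $\sup_i\theta_i\to0$ and $\sum_i\theta_i^2\le2s^2$, where $s>0$, we have $\limsup V\le2\Phi(s/2)-1$.
\end{Lemma}
\begin{proof}
The relative entropy is $\frac12\sum(\theta_i-\ln(1+\theta_i))\le\frac14\sum\theta_i^2$, so Pinsker's inequality gives the first claim. For the second, pass to a subsequence with $\sum\theta_i^2\to2s_0^2$, where $0\le s_0\le s$. The log-likelihood ratio is
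\[
\ell=\sum_i\frac{\theta_i(Z_i^2-1)}{2(1+\theta_i)}-\frac12\sum_i\Big[\ln(1+\theta_i)-\frac{\theta_i}{1+\theta_i}\Big].
\]
By Lindeberg's theorem it converges in law under $\PP_0$ to $\cN(-s_0^2/2,s_0^2)$. Hence $V=\EE_0(1-e^\ell)_+\to2\Phi(s_0/2)-1$.
\end{proof}

For the converses Willie uses a weighted radiometer. Take finitely many weights $w_i\ge0$ with $\sum w_i^2=1$, and put
\[
R_w=\sum_iw_i(Z_i^2-1),\qquad A(x)=\sum_iw_ix_i^2.
\]
Given $X=x$,
\begin{equation}\label{radio}
R_w=A(x)+\sum_iw_i(G_i^2-1)+2\sum_iw_ix_iG_i.
\end{equation}
Both sums are centered. The first has variance $2$, and the second has variance at most $4A(x)\max_iw_i$. Also, $R_w$ is stochastically smallest when $x=0$, since this is true of each of the independent variables $Z_i^2$.

\subsection{The Integral Test}
We call a demand \emph{sustainable} if
\begin{equation}\label{series}
\sum_{n\ge1}\Big(\frac{B(n)}n\Big)^2<\infty.
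\end{equation}

\begin{Theorem}\label{test}
Let $\rho>0$ and let $B$ be a demand.
\begin{enumerate}
\item[(a)] If (\ref{series}) holds, then for all $\epsilon,\delta>0$ there are an integer $N$ and a scheme with $V\le\delta$ and $\PP(T_n\ge B(n)\text{ for all }n\ge N)\ge1-\epsilon$.
\item[(b)] If (\ref{series}) fails, then every scheme satisfies $\liminf_n\PP(T_n\ge B(n))\le V$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Adding $n^{1/4}$ to $B$, we may assume $B(n)\to\infty$. Put
\begin{equation}\label{power}
\theta_i=\frac{16}\rho\sum_{n\ge\max(i,N)}\frac{B(n)}{n(n+1)}.
\end{equation}
The dual form of Hardy's inequality \cite{HLP} is $\sum_i(\sum_{n\ge i}a_n/n)^2\le4\sum_na_n^2$. It gives $\sum\theta_i^2\le1024\rho^{-2}\sum_{n\ge N}(B(n)/n)^2$, which tends to $0$ as $N\to\infty$. The $\theta_i$ are nonincreasing, so $f(n)\ge\rho n\theta_n/2\ge8B(n)$ for $n\ge N$. Apply Lemma \ref{coding} with $\eta=1$ and Lemma \ref{tvd}, and take $N$ large.

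(b) Let $p$ be the lower limit, and put $a_k=2^{-k/2}B(2^k)$. Since $B$ is monotone and the series diverges, $B(n)\to\infty$ and $s_J=\sum_{k\le J}a_k^2\to\infty$. Let $\mathcal A_k=\{\rho E_{2^k}>B(2^k)\}$. Lemma \ref{energy} with $m=B(2^k)$ and $\Delta=m/2$ gives $\liminf_k\PP(\mathcal A_k)\ge p$. The variable
\[
F_J=s_J^{-1}\sum_{k\le J}a_k^2\one_{\mathcal A_k}\in[0,1]
\]
therefore has $\liminf_J\EE F_J\ge p$. Hence $\liminf_J\PP(F_J>\eta)\ge p-\eta$ for every $\eta>0$.

Let $w$ be the normalization of the vector with entries $\sum_{k\le J}a_k2^{-k/2}\one\{i\le2^k\}$. That vector has squared norm $\sum_{k,l\le J}a_ka_l2^{-|k-l|/2}\le6s_J$. Thus
\[
A(X)\ge\frac1{\sqrt{6s_J}}\sum_{k\le J}a_k2^{-k/2}E_{2^k}\ge\frac{F_J}\rho\sqrt{\frac{s_J}6}.
\]
Willie declares a transmission if $R_w>\frac\eta{2\rho}\sqrt{s_J/6}$. By (\ref{radio}) and Chebyshev's inequality, his false alarm probability tends to $0$. So does his missed detection probability, uniformly over inputs with $F_J>\eta$. Therefore $V\ge p-\eta$.
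\end{proof}

For example, for large $n$ the demand $\sqrt{n/\ln n}\,(\ln\ln n)^{-\alpha}$ is sustainable exactly when $\alpha>1/2$. The bound $V$ in (b) is best possible, since Alice can transmit at arbitrarily high power with probability $\delta$ and otherwise stay silent. The square root level cannot even be reached along a sparse sequence of prescribed times.

\begin{Corollary}\label{nosrl}
Every scheme satisfies $\limsup_n\PP(T_n\ge c\sqrt n)\le V$ for every $c>0$.
\end{Corollary}
\begin{proof}
Take times with $n_{j+1}\ge2n_j$ along which the upper limit is attained. Let Bob repeat his guess from time $n_j$ on $[n_j,n_{j+1})$, and put $B=c\sqrt{n_j}$ there. Each interval contributes at least $c^2/2$ to (\ref{series}), so Theorem \ref{test}(b) applies.
\end{proof}

\subsection{The Exact TVD of a Throughput Profile}
A \emph{profile} is a nondecreasing function $b:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1)$. Let $\hat b$ be its least concave majorant. We assume that $\hat b$ is finite and that
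\[
0<\Xi(b):=\int_0^\infty\hat b'(t)^2\,dt<\infty.
\]
Then $b(t)\le Ct$ for some $C$, so $\hat b$ is Lipschitz and nondecreasing with $\hat b(0)=0$. Such majorants are familiar from minimum energy scheduling with deadlines \cite{ZM}. Let $\delta_N(b,\epsilon)$ be the infimum of $V$ over all schemes with
\begin{equation}\label{profile}
\PP\big(T_n\ge\sqrt N\,b(n/N)\text{ for all }n\big)\ge1-\epsilon.
\end{equation}

\begin{Theorem}\label{exact}
For every such profile, $\rho>0$ and $0<\epsilon<1$,
\[
\lim_{N\to\infty}\delta_N(b,\epsilon)=(1-\epsilon)\Big[2\Phi\Big(\frac1\rho\sqrt{\frac{\Xi(b)}2}\Big)-1\Big].
\]
\end{Theorem}
\begin{proof}
\emph{Achievability.} Fix $\eta>0$ and put
\[
\theta_i=\frac2\rho(1+\eta)^3\sqrt N\Big[\hat b\Big(\frac iN\Big)-\hat b\Big(\frac{i-1}N\Big)\Big].
\]
Then $\sup\theta_i=O(N^{-1/2})$, and $\sum\theta_i^2\le4(1+\eta)^6\Xi(b)/\rho^2$ by the Cauchy--Schwarz inequality. Since $\hat b(1)>0$, the scheme of Lemma \ref{coding} meets the whole demand with probability $1-o(1)$. Alice uses it with probability $1-\epsilon+o(1)$ and otherwise stays silent. This multiplies the TVD by $1-\epsilon+o(1)$. Apply Lemma \ref{tvd} and let $\eta\to0$.

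\emph{Converse.} For a finite set $F\subset(0,\infty)$, let $b_F$ be the least nondecreasing concave function with $b_F(0)=0$ and $b_F\ge b$ on $F$. Its derivative is $\sum_{t\in F}\lambda_t\one_{(0,t)}$ with $\lambda_t\ge0$. Moreover, $b_F(t)=b(t)>0$ whenever $\lambda_t>0$. Hence
\[
\xi_F:=\int_0^\infty(b_F')^2\,dt=\sum_t\lambda_tb(t).
\]
As $F$ increases to a dense set, $b_F$ increases to a concave majorant of $b$ that lies below $\hat b$, and so to $\hat b$. Derivatives of convergent concave functions converge almost everywhere. Fatou's lemma gives $\sup_F\xi_F\ge\Xi(b)$.

Fix $F$ with $\xi_F>0$, fix $0<\eta<1/2$, and suppose that (\ref{profile}) holds. Call an input good if $\rho E_{\lceil Nt\rceil}/2\ge(1-\eta)\sqrt N\,b(t)$ for all $t\in F$. By Lemma \ref{energy}, $X$ is good with probability at least $1-\epsilon-o(1)$.

Let $w$ be the normalization of the vector with entries $\sum_t\lambda_t\one\{i\le\lceil Nt\rceil\}$. That vector has squared norm $(1+o(1))N\xi_F$. Thus $\max w_i\to0$, and for large $N$ every good input has
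\[
A(x)\ge A_0:=(1-2\eta)\,2\sqrt{\xi_F}/\rho.
\]
The first sum in (\ref{radio}) converges in law to $\cN(0,2)$. Uniformly over good inputs, the second is at least $-\eta A(x)$ with probability $1-o(1)$. With $c=(1-\eta)A_0/2$, every good input therefore satisfies
\[
\PP(R_w>c\mid X=x)-\PP_0(R_w>c)\ge2\Phi(c/\sqrt2)-1-o(1).
\]
For all other inputs the left side is nonnegative. Average over $X$, let $N\to\infty$ and then $\eta\to0$, and take the supremum over $F$.
\end{proof}

\section{Analysis of the Peak Throughput}
Corollary \ref{nosrl} concerns times fixed in advance. At times chosen by the key, the throughput can be much larger. We first bound the energy along every path. Put
\[
R_n=\sum_{i\le n}(Z_i^2-1),\qquad v(n)=2\sqrt{n\ln\ln n},\qquad
\Omega_1=\Big\{\limsup_n\frac{R_n-v(n)}{\sqrt n}<\infty\Big\}.
\]

\begin{Lemma}\label{path}
We have $\PP_0(\Omega_1)=1$. Under every scheme, $(E_n-v(n))/\sqrt n\to-\infty$ almost surely on $\Omega_1$.
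\end{Lemma}
\begin{proof}
The first claim is classical, and we include the short proof. Let $n_k=\lceil e^{k/\ln k}\rceil$ and $x_k=\sqrt{2\ln\ln n_k}+1$. Apply Doob's inequality to $e^{\lambda R_n}$ with $\lambda=x_k/\sqrt{2n_k}$, using $\ln\EE e^{\lambda(G_1^2-1)}=\lambda^2+O(\lambda^3)$. For large $k$,
\[
\PP_0\Big(\max_{n\le n_k}R_n\ge v(n_k)+\sqrt{2n_k}\Big)\le2e^{-x_k^2/2}\le\frac{2\ln k}k\,e^{-\sqrt{\ln k}}.
\]
This is summable. Since $n_k/n_{k-1}=1+O(1/\ln k)$, we have $v(n_k)-v(n_{k-1})=o(\sqrt{n_k})$. The Borel--Cantelli lemma gives $\PP_0(\Omega_1)=1$.

Now condition on an input with $E_n\ge v(n)-c\sqrt n$ for some $c$ and infinitely many $n$. By rotation invariance, $R_n$ has the law of $(\sqrt{E_n}+G_1)^2-1+\sum_{i=2}^n(G_i^2-1)$. Fix $M$. Restricting to $G_1\ge0$ and using the central limit theorem, the probability that $R_n\ge v(n)+M\sqrt n$ has a positive lower limit along these $n$. So the event $\{\limsup_n(R_n-v(n))/\sqrt n\ge M\}$ has positive probability. It is a tail event of the conditionally independent $Z_i$, and hence has probability one. As $M$ is arbitrary, $\Omega_1$ has conditional probability zero.
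\end{proof}

\begin{Theorem}\label{peak}
Let $\rho>0$.
\begin{enumerate}
\item[(a)] For every scheme, with probability at least $1-V$,
\[
\frac{T_n-\rho\sqrt{n\ln\ln n}}{\sqrt n}\longrightarrow-\infty.
\]
\item[(b)] For every $\delta>0$ and every $g(n)\to\infty$, there is a scheme with $V\le\delta$ such that, almost surely, $T_n\ge\rho\sqrt{n\ln\ln n}-g(n)\sqrt n$ at all but finitely many of an infinite sequence of times determined by the key.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) For each integer $c$, apply Lemma \ref{energy} with $m=\rho v(n)/2-c\sqrt n$ and $\Delta=\sqrt n$. The bound is summable in $n$. Hence, almost surely, $(E_n-v(n))/\sqrt n\to-\infty$ implies the displayed limit. By Lemma \ref{path} the limit holds almost surely on $\Omega_1$, and $\PP_1(\Omega_1)\ge1-V$.

(b) We use the secret slot selection of \cite{BGT2}, with slots on a logarithmic time scale. A \emph{stage} has parameters $u>0$ and a large integer $J$. Its slots are $I_j=(J^{j-1},J^j]$ for $J<j\le2J$. Put $a=\sqrt{2\ln J}-u$. The key selects one slot uniformly. In that slot Alice uses a secret Gaussian codebook with power $a\sqrt{2/|I_j|}$, and in the others she is silent.

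Willie's likelihood ratio for the stage is $J^{-1}\sum_jL_j$, where the slot likelihood ratios $L_j$ are independent under $\PP_0$. When slot $j$ is used, $\ln L_j$ has mean at most $a^2/2$ and variance $a^2$. So $L_j$ then exceeds $e^{a^2/2+au}=Je^{-u^2/2}$ with probability at most $u^{-2}$. Consequently
\[
\tilde L=J^{-1}\sum_jL_j\one\{L_j\le Je^{-u^2/2}\}
\]
has, under $\PP_0$, mean at least $1-u^{-2}$ and variance at most $e^{-u^2/2}$. The TVD of the stage is at most
\begin{equation}\label{stage}
\EE_0(1-\tilde L)_+\le u^{-2}+e^{-u^2/4}.
\end{equation}

Let $n=J^j$ be the end of the selected slot. Then $\ln\ln n=\ln J+\ln\ln J+O(1)$ and $|I_j|=(1-1/J)n$. For fixed $u$ and $J\to\infty$, the mean in (\ref{shannon}) satisfies, uniformly in $j$,
\[
\mu\ge\rho a\sqrt{|I_j|/2}-\rho^2a^2/2=\rho\sqrt{n\ln\ln n}-\big(\rho u/\sqrt2+o(1)\big)\sqrt n.
\]
Alice sends the first $\rho\sqrt{n\ln\ln n}-\rho u\sqrt n$ nats of $W$, rounded up to whole bits. For large $J$ we have $\mu-m\ge\rho u\sqrt n/4$, so the bound (\ref{shannon}) tends to $0$.

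Choose $u_1,u_2,\dots$ so that the bounds (\ref{stage}) sum to at most $\delta$. Then choose $J_1,J_2,\dots$ so large that the stages are disjoint, stage $l$ has error probability at most $2^{-l}$, and $g\ge\rho u_l$ throughout stage $l$. Use independent keys for the stages. TVD is subadditive over products, so $V\le\delta$. Almost surely only finitely many stages are in error.
\end{proof}

\section{Analysis of the Secret Key Length}
Over an infinite horizon the key cannot be ignored. We now let $S$ be a sequence of independent fair bits. A scheme has \emph{key length} $K$, a nondecreasing function, if $X_n$ depends on $S$ only through its first $\lfloor K(n)/\ln2\rfloor$ bits. Two more notions are needed.
\begin{itemize}
\item A demand is \emph{regular} if it is unbounded and $B(n)/n$ is nonincreasing. Then $B(n+1)/B(n)\to1$.
\item A scheme is \emph{streaming} for $B$ if, for some constant $C$, each $X_n$ depends on $W$ only through its first $\lfloor CB(n)/\ln2\rfloor$ bits.
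\end{itemize}

\subsection{Sufficient and Necessary Key Lengths}
\begin{Theorem}\label{keyach}
Let $B$ be a sustainable demand.
\begin{enumerate}
\item[(a)] If $\rho>1$, Theorem \ref{test}(a) holds with no key.
\item[(b)] If $\rho=1$ and $B$ is regular, then for all $\delta>0$ and $c>2$ there is a streaming scheme with $V\le\delta$, with $\PP(T_n\ge B(n))\to1$, and with $K(n)\le c\sqrt{B(n)\ln\ln B(n)}$ for all large $n$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{keyconv}
Let $\rho\le1$ and let $B$ be an unbounded demand. Suppose that a scheme with key length $K$ satisfies $\liminf_n\PP(T_n\ge B(n))>V$.
\begin{enumerate}
\item[(a)] Then $K(n)/\sqrt{B(n)}\to\infty$.
\item[(b)] Suppose also that $B$ is regular, and that either $B(n)\ge\sqrt n/(\ln n)^C$ for some $C$ and all large $n$, or the scheme is streaming. Then
\[
\limsup_{n\to\infty}\frac{K(n)}{\sqrt{B(n)\ln\ln B(n)}}\ge2.
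\]
\end{enumerate}
\end{Theorem}

The proofs are in Appendices \ref{appA} and \ref{appB}. The constant has a simple interpretation. At equal noise, delivering $B$ nats takes energy about $2B$. Willie's information then fluctuates like a Brownian motion at time $2B$. Its upper envelope is $2\sqrt{B\ln\ln B}$, and the key must cover this excess.

\subsection{Fluctuations of the Likelihood Ratio of a Gaussian Mixture}
That interpretation does not prove a converse. The signal may depend on private randomness and on message bits that Bob has not yet decoded. Given the key and the decoded bits, the output is then an arbitrary Gaussian mixture. The next lemma shows that no mixture can suppress the upward fluctuations.

We use Ehrhard's inequality \cite{Ehr}. For the standard Gaussian measure $\gamma$ on $\mathbb R^d$, nonempty convex sets $C_0,C_1$ and $0<\lambda<1$, it states that
\[
\Phi^{-1}\big(\gamma((1-\lambda)C_0+\lambda C_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(C_0))+\lambda\Phi^{-1}(\gamma(C_1))
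\]
whenever the right side is defined. Its application to sublevel sets of a convex function follows \cite{PV}. The idea of shifting along the gradient of a log-convex density is taken from \cite{EL}.

\begin{Lemma}\label{fluct}
Let $P$ be the law of $X+G$, where $G\sim\gamma$ and $X$ is any independent random vector in $\mathbb R^d$. Let $\ell=\ln(dP/d\gamma)$. Suppose that $P(\ell\ge t)\ge p>0$ for some $t>0$, and put $M=\sqrt{2\ln(2/p)}$. Then for every $r\ge0$,
\[
P\big(\ell\ge t+r(\sqrt{2t}-M)\big)\ge\frac p2\,e^{-rM-r^2/2}.
\]
\end{Lemma}
\begin{proof}
The function $\ell(y)=\ln\EE e^{\langle X,y\rangle-\|X\|^2/2}$ is finite and convex. Let
\[
h(z)=\inf\{s:\gamma(\ell\le s)\ge\Phi(z)\},\qquad z\in\mathbb R.
\]
This function is finite and nondecreasing. Its epigraph is $\{(z,s):z\le\Phi^{-1}(\gamma(\ell\le s))\}$, which is convex by Ehrhard's inequality. So $h$ is convex, and we write $h'$ for its right derivative.

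Under $\gamma$, the variable $\ell$ has the law of $h$ evaluated at a standard normal variable. Under $P$ it therefore has the law of $h(\zeta)$, where $\zeta$ has density $f(z)=(2\pi)^{-1/2}e^{h(z)-z^2/2}$. Convexity gives, for all real $z$ and $r$,
\begin{equation}\label{shift}
f(z+r)\ge f(z)\,e^{r(h'(z)-z)-r^2/2}.
\end{equation}
Integrating (\ref{shift}) over $r$ gives $f\le(2\pi)^{-1/2}$, that is, $h(z)\le z^2/2$. Since $h$ is nondecreasing, $h(z)\ge t$ forces $z\ge\sqrt{2t}$. Integrating (\ref{shift}) over $z$ with $r=-M$ gives $\EE e^{M(\zeta-h'(\zeta))}\le e^{M^2/2}$. Hence $h'(\zeta)<\zeta-M$ has probability at most $e^{-M^2/2}=p/2$.

The set $D=\{z:h(z)\ge t,\ h'(z)\ge z-M\}$ thus has $\int_Df\ge p/2$. For $z\in D$ and $r\ge0$ we have $h(z+r)\ge t+r(\sqrt{2t}-M)$. By (\ref{shift}), $\int_{D+r}f\ge\frac p2e^{-rM-r^2/2}$.
\end{proof}

\section{Numerical Results}
Theorem \ref{exact} gives the price of serving many deadlines in closed form. Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. A single deadline is the profile $b=c\one_{[1,\infty)}$, for which $\Xi=c^2$. As $N\to\infty$, the threshold value of $c$ is
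\[
c_0=\sqrt2\,\rho\,\Phi^{-1}\Big(\frac12+\frac\delta{2(1-\epsilon)}\Big).
\]
For $\epsilon\to0$ this is the single antenna constant of \cite{WB}.

To deliver $c\sqrt n$ nats at every $n\in[N,RN]$, take $b(t)=c\sqrt{\min(t,R)}$ for $t\ge1$. Then $\hat b(t)=ct$ on $[0,1]$ and $\hat b=b$ afterwards, so $\Xi=c^2(1+\frac14\ln R)$.

To continue forever with a power that decays like $n^{-\tau}$, where $1/2<\tau<1$, take $b(t)=ct^{1-\tau}$ for $t\ge1$. In the same way $\Xi=c^2\tau^2/(2\tau-1)$. The table lists the resulting threshold ratios $c/c_0$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$R$&$10$&$10^3$&$10^6$&$10^9$\\
$(1+\frac14\ln R)^{-1/2}$&$0.797$&$0.606$&$0.474$&$0.402$\\
\midrule
$\tau$&$0.75$&$0.60$&$0.55$&$0.51$\\
$\sqrt{2\tau-1}/\tau$&$0.943$&$0.745$&$0.575$&$0.277$\\
\bottomrule
\end{tabular}
\end{center}
Covering six decades of deadlines costs about half of the throughput. Both ratios vanish in the limit that corresponds to a permanent square root law.

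\section{Conclusion}
For one scheme observed forever over an AWGN channel, the square root law splits into two statements. The throughput that can be sustained is governed by the series $\sum(B(n)/n)^2$, and the throughput at secret times is governed by $\rho\sqrt{n\ln\ln n}$. A finite key suffices for unbounded throughput only against a noisier adversary. At equal noise, under the conditions of Theorems \ref{keyach} and \ref{keyconv}, the key must grow like $2\sqrt{B\ln\ln B}$. We have not determined the constant for the key when Bob must be correct at all times simultaneously. We also do not know whether Theorem \ref{keyconv}(b) holds for slowly growing demands without the streaming condition.

\appendices
\section{Proof of Theorem \ref{keyach}}\label{appA}
We use a random tree code, as in anytime communication \cite{SM}, with likelihood ratios taken against pure noise, as in \cite{Bloch}. Covertness follows from a second moment truncated at every level, a standard device for multiplicative chaos \cite{Ber}.

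We may assume that $B$ is regular in (a) as well. Indeed, make $B$ unbounded, take $N=1$ in (\ref{power}), and let $f(n)=\frac\rho2\sum_{i\le n}\theta_i$. Then $f\ge B$, the demand $f$ is regular, and it is sustainable by Hardy's inequality $\sum_n(n^{-1}\sum_{i\le n}\theta_i)^2\le4\sum_i\theta_i^2$.

\emph{Construction.} Fix $q>1$ and a large integer $j_0$. The constants $c_1,c_2,C$ below are positive and do not depend on $j_0$. Let $d_j$ be the first $n$ with $B(n)>q^{j-1}$. Block $j$ is $(d_{j-1},d_j]$, and Alice is silent before block $j_0$. Write $[x]$ for $x$ rounded up to a multiple of $\ln2$. For $j\ge j_0$ put
\[
b_j=[q^j],\qquad \mathcal E_j=\frac2\rho\big(b_j+\omega_j\sqrt{b_j}\big),\qquad
(\omega_j,k_j)=\begin{cases}(j,\ 0),&\rho>1,\\ \big((\ln j)^{1/4},\ [2q\sqrt{b_j\ln j}\,]\big),&\rho=1,\end{cases}
\]
and set $b_{j_0-1}=\mathcal E_{j_0-1}=0$.

Let $U_j$ consist of the first $b_j$ nats of $W$ and the first $k_j$ nats of $S$. It is uniform on $e^{H_j}$ values, where $H_j=b_j+k_j$. For each $j$ and each value of $U_j$, draw an independent word for block $j$. Its entries are independent and uniform on $\pm\sqrt{\theta_i}$, where $\theta_i=(\mathcal E_j-\mathcal E_{j-1})/(d_j-d_{j-1})$ in block $j$. The codebook is public, and Alice sends the word indexed by $U_j$. Every path has energy $\mathcal E_j$ up to time $d_j$.

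In block $j$ we have $B(n)>q^{j-2}$. So the scheme is streaming, and for $\rho=1$,
\[
K(n)=k_j\le(2q^2+o(1))\sqrt{B(n)\ln\ln B(n)}.
\]
In (b) we choose $q$ with $2q^2<c$.

Regularity gives $B(d_j)\sim q^{j-1}$ and $d_j/d_{j-1}\ge B(d_j)/B(d_{j-1})\to q$. Hence
\begin{equation}\label{small}
\sum_i\theta_i^2\le C\sum_{j\ge j_0}B(d_j)^2\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big)\le C\sum_{n\ge d_{j_0}}\frac{B(n)^2}{n^2}.
\end{equation}
This tends to $0$ as $j_0\to\infty$. In particular $\Gamma:=\prod_i\cosh\theta_i\to1$, and $\prod_i\cosh(\rho\theta_i)\le2$ for large $j_0$.

\emph{Reliability.} At time $d_j$, Bob uses the key and looks for a message prefix of $b_j$ nats whose words $x_l$ satisfy
\begin{equation}\label{decode}
\sum_{l=i}^j\rho\big(\langle x_l,y_l\rangle-\|x_l\|^2/2\big)\ge b_j-b_{i-1}+j\qquad\text{for all }j_0\le i\le j.
\end{equation}
Here $y_l$ is his output in block $l$. He keeps this guess for $d_j\le n<d_{j+1}$, where $B(n)\le b_j$.

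For the true prefix, the left side of (\ref{decode}) has mean at least $b_j-b_{i-1}+c_1\omega_j\sqrt{b_j}$. Its summands are independent Gaussian variables with total variance at most $\rho\mathcal E_j\le3b_j$. By the Gaussian maximal inequality for the sums taken backwards from $j$, the true prefix fails with probability at most $e^{-c_2\omega_j^2}$. This holds for every codebook.

At most $e^{b_j-b_{i-1}}$ false prefixes first differ from the true one at level $i$. Over the random codebook, the words of such a prefix in blocks $i,\dots,j$ are independent of $Y$. The exponential of the left side of (\ref{decode}) then has mean at most $\prod\cosh(\rho\theta_n)\le2$. Let $\phi_j$ be the probability, given the codebook, that some false prefix passes at time $d_j$. Markov's inequality and a union bound give $\EE\phi_j\le2je^{-j}$.

\emph{Covertness.} Stop at a block $J$. For a value $u$ of $U_J$, let $\ell_j(u)=\langle x(u),Z\rangle-\mathcal E_j/2$, where the inner product runs up to time $d_j$. Willie's likelihood ratio is $L=e^{-H_J}\sum_ue^{\ell_J(u)}$. Put
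\[
\tilde L=e^{-H_J}\sum_ue^{\ell_J(u)}\one\{\ell_j(u)\le H_j-j\text{ for all }j_0\le j\le J\}.
\]
When $u$ is sent, $\ell_j(u)\sim\cN(\mathcal E_j/2,\mathcal E_j)$. Thus $\EE_0\tilde L\ge1-\pi$, where
\[
\pi=\sum_{j\ge j_0}\exp\Big(-\frac{(H_j-j-\mathcal E_j/2)^2}{2\mathcal E_j}\Big).
\]
For $\rho>1$ we have $H_j-j-\mathcal E_j/2\sim(1-1/\rho)b_j$. For $\rho=1$ this margin is asymptotic to $2q\sqrt{b_j\ln j}$, and the summand is $j^{-q^2+o(1)}$. In both cases $\pi\to0$ as $j_0\to\infty$.

Write $\tilde L^2$ as an average over two independent paths. They agree up to level $i$ and no further with probability at most $e^{-H_i}$. For such a pair, bound one of the two factors $e^{\ell_i}$ by $e^{H_i-i}$ and drop the indicators. The other factor $e^{\ell_i}$ has mean one. The later words of the two paths are independent, so the remaining factors have mean at most $\Gamma$. Pairs that already differ at level $j_0$ contribute at most $\Gamma$ in total. Averaging over the codebook, we get $\EE\,\EE_0\tilde L^2\le\Gamma(1+\sum_{i\ge j_0}e^{-i})$.

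The TVD up to block $J$ is $\EE_0(1-L)_+\le\EE_0|1-\tilde L|$. The Cauchy--Schwarz inequality and monotone convergence in $J$ give
\[
\EE V\le\Big(\Gamma\big(1+\textstyle\sum_{i\ge j_0}e^{-i}\big)-1+2\pi\Big)^{1/2}.
\]

\emph{Choice of the codebook.} Both $\EE V$ and $\EE\sum_{j\ge j_0}\phi_j$ tend to $0$ as $j_0\to\infty$. So one codebook makes $V$ and $\sum\phi_j$ as small as desired. Its error probability at time $d_j$ is at most $e^{-c_2\omega_j^2}+\phi_j\to0$, which proves (b). For $\rho>1$ the sum of these errors over $j\ge j_0$ is also as small as desired, which proves (a) with $N=d_{j_0}$. \qed

\begin{Remark}
For $\rho=1$, take instead $\omega_j=C'\sqrt{\ln j}$ with $C'$ large and $k_j=[(C'+2q)\sqrt{b_j\ln j}\,]$. The errors become summable, and the margin in $\pi$ is asymptotically unchanged. So a key of order $\sqrt{B\ln\ln B}$ also gives the simultaneous reliability of Theorem \ref{test}(a).
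\end{Remark}

\section{Proof of Theorem \ref{keyconv}}\label{appB}
Since $\rho\le1$, we may generate $Y$ by adding independent noise to $Z$. This changes neither $V$ nor the law of $T_n$. We assume that the conclusion of (a) or (b) fails, and show that
\begin{equation}\label{goal}
\liminf_n\PP(T_n\ge B(n))\le V+\eta
\end{equation}
for every small $\eta>0$. This contradicts the hypothesis.

\emph{Step 1: likelihood ratios.} Let $L_n$ be Willie's likelihood ratio for $Z^n$, and put $\Omega=\Omega_1\cap\{\sup_nL_n<\infty\}$. Under $\PP_0$ the sequence $L_n$ is a nonnegative martingale. Together with Lemma \ref{path}, this gives $\PP_0(\Omega)=1$, and so $\PP(\Omega^c)\le V$.

Times $n_1<n_2<\cdots$ will be chosen in Step 2. Let $b_j$ be $B(n_j)$ rounded up to a multiple of $\ln2$, and let $W_{(j)}$ be the first $b_j$ nats of the message. Let $\Lambda_j(n)$ be the log-likelihood ratio of $Z^n$ given $(S,W_{(j)})$ against pure noise. The conditional law of $Z^{n_j}$ depends on at most $(b_j+K(n_j))/\ln2$ fair bits. Keeping one term of the mixture gives
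\begin{equation}\label{oneterm}
\ln L_{n_j}\ge\Lambda_j(n_j)-b_j-K(n_j).
\end{equation}
Define
\[
\mathcal C_j=\{\Lambda_j(n_j)\ge b_j-\sqrt{b_j}\},\qquad
\mathcal D_j=\{\Lambda_j(n_j)\ge b_j+K(n_j)+\sqrt{b_j}\}.
\]
By (\ref{oneterm}), only finitely many $\mathcal D_j$ occur on $\Omega$. From pure noise Bob would guess $W_{(j)}$ with probability $e^{-b_j}$, so a change of measure gives
\begin{equation}\label{success}
\PP(T_{n_j}\ge B(n_j))\le\PP(\mathcal C_j)+e^{-\sqrt{b_j}}.
\end{equation}

Next let $\jmath_n=E_n/2+\langle X^n,G^n\rangle$, the log-likelihood ratio of $Z^n$ given $X$. Conditioning on $(X,S,W)$ shows that $\EE e^{\Lambda_j(n)-\jmath_n}=1$ and $\EE e^{\jmath_n-E_n}=1$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{past}
\Lambda_j(n_{j-1})\le E_{n_{j-1}}+2j\quad\text{for all large }j.
\end{equation}

\emph{Step 2: choice of the times.} Let $0<\eta<1/4$ and $M=\sqrt{2\ln(2/\eta)}$. For large $j$ put
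\[
r_j=\frac{K(n_j)+2\sqrt{b_j}}{\sqrt{2(1-2\eta)b_j}-M},\qquad \pi_j=\frac\eta2\,e^{-r_jM-r_j^2/2}.
\]
We choose the times so that
\begin{enumerate}
\item[(i)] almost surely on $\Omega$, we have $\Lambda_j(n_{j-1})\le\eta b_j$ for all large $j$;
\item[(ii)] $\sum_j\pi_j=\infty$.
\end{enumerate}

Suppose that (a) fails. Then $K(n)\le C\sqrt{B(n)}$ for some $C$ and infinitely many $n$. Choose the $n_j$ inductively among these $n$ so that $\PP(E_{n_{j-1}}+2j>\eta B(n_j))\le2^{-j}$. Then (i) follows from (\ref{past}), and (ii) holds because $r_j$ is bounded.

Suppose that (b) fails. Then $K\le c\sqrt{B\ln\ln B}$ for large $n$, with $0<c<2$. Take $\eta$ so small that $c^2<4(1-2\eta)$. If $\ln\ln B(n_j)\le(1+o(1))\ln j$, then
\[
\pi_j\ge j^{-c^2/(4(1-2\eta))-o(1)},
\]
which gives (ii). Both of the following choices have this property.
\begin{itemize}
\item If $B(n)\ge\sqrt n/(\ln n)^C$, take $n_j=\lceil e^{j(\ln j)^2}\rceil$. The property holds because $B(n)\le nB(1)$. The ratio $n_j/n_{j-1}$ eventually exceeds every power of $\ln n_j$, so $v(n_{j-1})+2j=o(b_j)$. Now (i) follows from (\ref{past}) and Lemma \ref{path}.
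\item If the scheme is streaming with constant $C$, take $q>\max(1,2C/\eta)$ and let $n_j$ be the first $n$ with $B(n)\ge q^j$. By regularity $B(n_j)\sim q^j$, and the $n_j$ are eventually distinct. As in (\ref{oneterm}),
\[
\Lambda_j(n_{j-1})\le\ln L_{n_{j-1}}+CB(n_{j-1})+K(n_{j-1}).
\]
On $\Omega$ the right side is at most $(C/q+o(1))b_j$, which gives (i).
\end{itemize}

\emph{Step 3: repeated chances of detection.} Let $\cF_j$ be generated by $S$, $W_{(j+1)}$ and $Z^{n_j}$. This is a filtration, and $\mathcal D_j\in\cF_j$. The noise in the block $(n_{j-1},n_j]$ is independent of the pair $(X,\cF_{j-1})$. So, given $\cF_{j-1}$, the output in this block is a Gaussian mixture. Its log-likelihood ratio is $\ell=\Lambda_j(n_j)-\Lambda_j(n_{j-1})$. In terms of the $\cF_{j-1}$-measurable level $t_j=b_j-\sqrt{b_j}-\Lambda_j(n_{j-1})$,
\[
\mathcal C_j=\{\ell\ge t_j\},\qquad\mathcal D_j=\{\ell\ge t_j+K(n_j)+2\sqrt{b_j}\}.
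\]
Let $\mathcal A_j=\{\PP(\mathcal C_j\mid\cF_{j-1})\ge\eta\}$. If $j$ is large and $\Lambda_j(n_{j-1})\le\eta b_j$, then $t_j\ge(1-2\eta)b_j$. Lemma \ref{fluct} with $p=\eta$ and $r=r_j$ then gives
\[
\PP(\mathcal D_j\mid\cF_{j-1})\ge\pi_j\one_{\mathcal A_j}.
\]

L\'evy's extension of the Borel--Cantelli lemma \cite[Sec.~12.15]{Wil} states that adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have an infinite sum. Only finitely many $\mathcal D_j$ occur on $\Omega$. By (i), it follows that $\sum_j\pi_j\one_{\mathcal A_j}<\infty$ almost surely on $\Omega$.

By (ii), the averages $\sum_{j\le J}\pi_j\one_{\mathcal A_j}/\sum_{j\le J}\pi_j$ therefore tend to $0$ almost surely on $\Omega$. They are at most $1$ everywhere. Taking expectations gives $\liminf_j\PP(\mathcal A_j)\le\PP(\Omega^c)\le V$. Finally $\PP(\mathcal C_j)\le\PP(\mathcal A_j)+\eta$, and (\ref{success}) yields (\ref{goal}). \qed

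\end{document}
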